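# A Quadratic Law of Monotonicity in AI Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on a preference for response $y$ over response $z$ can lower the score and the probability of $y$. We determine, up to a logarithmic factor, how many parameters a model needs to rule this out. Consider any smooth architecture and regularizer, trained with Direct Preference Optimization (DPO) or a Generalized Bradley–Terry (GBT) loss. Suppose that the model distinguishes $m$ responses, where $m$ exceeds a fixed power of $N$. We prove that monotonicity on datasets of $N$ compared pairs requires $\Omega(N^2\log m/\log N)$ parameters. Conversely, $O(N^2\log m)$ parameters suffice, even for global and fully pairwise monotonicity. Fitting $N$ comparisons thus takes linearly many parameters, while guaranteeing a monotone reaction to them takes quadratically many. The lower bound assumes no convexity, randomness, conditioning or separation of the features.

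## 1 Introduction

An annotator who reports that $y$ is better than $z$ expects the report to help $y$. Comparison-based alignment does not guarantee this, and language models trained with DPO [4] are regularly seen to make the preferred response less likely [1, 5, 6].

Bareilles et al. [1] studied this problem for a general class of loss minimizers. They proved that the score *difference* between $y$ and $z$ moves in the right direction, at least locally. For the *individual* score or probability of $y$, they found only sufficient conditions. Their condition for scores concerns a matrix indexed by all possible responses, which led them to predict that language models are unlikely to be individually monotone.

The size of that matrix does not settle the question. A dataset touches very few of the possible responses, and current models have far more parameters than training comparisons. One could hope that such a model behaves on its data like a lookup table, and lookup tables are monotone [3, 7]. We therefore ask:

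<p align="center"><i>How large must a model be to guarantee monotonicity on datasets of a given size?</i></p>

Our contributions are the following.

- We prove that, whatever the architecture, individual monotonicity on $N$ pairs among $m$ responses needs $\Omega(N^2\log m/\log N)$ parameters, once $m$ exceeds a fixed power of $N$ (Theorem 1). This holds for both scores and probabilities.
- For DPO below this threshold, we show that a violation already occurs on a dataset of $N$ split votes (Corollary 1).
- We construct models with $O(N^2\log m)$ parameters that are globally monotone on all datasets of $N$ pairs (Theorem 3).
- We deduce nearly matching exponents for a question of Naszódi, Szilágyi and Weiner [17] on higher-rank non-obtuse sets (Corollary 2).

Section 2 reviews earlier work, and Section 3 presents the model. Section 4 gives the lower bound, Section 5 the construction, and Section 6 concludes. Full proofs are in the supplemental material.

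## 2 Context and Motivations

**Monotone preference learning.** With one free score per response, monotonicity is known for maximum likelihood estimators [7], for GBT [1, 3] and for DPO [8]. The closest work beyond this setting is that of Fageot et al. [2]. They prove that a linear model is monotone if its embedding is *good*, meaning that a matrix inequality holds for every graph Laplacian. They show that categorical and diffusion embeddings are good. They also observe numerically that random embeddings stop being good as the number of responses grows relative to the dimension. Our Definition 3 is a limiting, sparse form of their condition. Neither [1] nor [2] gives a necessary model size. Other social choice axioms for parametric rewards are studied in [9, 10].

**The cost of a guarantee in parameters.** With $2N$ generic features, a linear model can assign arbitrary scores to the responses in any $N$ pairs. Finer interpolation thresholds are given in [11]. Bubeck and Sellke [12] showed that Lipschitz interpolation needs many more parameters than interpolation does. Our result is in the same spirit, although the property and the proof are different.

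**Tools.** The packing bounds of Lemma 1 are essentially known. They use the tensor powers of Welch [15] and Alon [13], and a triangular form of Alon's theorem appears in [14]. We prove the versions we need, using the elliptical potential argument familiar from linear bandits [21]. Lemma 2(i) is a finite analogue of Frostman's maximum principle [20]. Lemma 4 adapts the minimax argument behind stable lotteries in committee selection [16]. The link between Laplacians and non-obtuse simplices is due to Fiedler [18].

## 3 Model

We use the framework of [1]. Fix a prompt and a finite set $\mathcal A$ of responses. Response $y$ has a score $s_y(\theta)$, with $\theta\in\mathbb R^D$, and we write $s_{yz}=s_y-s_z$. A dataset $\mathbf D$ is a finite list of comparisons $(y_i,z_i,c_i)$ with values $c_i\in\mathcal C\subset\mathbb R$ and weights $\omega_i>0$. Training minimizes

$$\mathrm{Loss}(\theta\mid\mathbf D)=\mathcal R(\theta)+\sum_i\omega_i\,\ell\big(s_{y_iz_i}(\theta),c_i\big).$$

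Data on other prompts can be absorbed in $\mathcal R$. Given a reference policy with full support and $\beta>0$, the learned policy is

$$\pi_\theta(y)=\pi_{\rm ref}(y)\exp\big((s_y(\theta)-Z(\theta))/\beta\big),$$

where $Z(\theta)$ normalizes the probabilities. This covers softmax logits, KL-regularized reward maximization and DPO.

**Assumption 1.** The functions $s_y$, $\mathcal R$ and $\ell(\cdot,c)$ are twice continuously differentiable.

**Assumption 2.** The set $\mathcal C$ has a maximum, and $\partial_s\ell(s,\max\mathcal C)<0$ for all $s$. For each $s$, there is a finitely supported probability distribution $\mu_s$ on $\mathcal C$ with

$$\mathbb E_{c\sim\mu_s}\,\partial_s\ell(s,c)=0,\qquad \mathbb E_{c\sim\mu_s}\,\partial_s^2\ell(s,c)>0.$$

For the Bradley–Terry loss of DPO, $\mu_s$ is the distribution of votes that the model itself predicts. For a nondegenerate GBT loss $\Phi(s)-cs$ with compact $\mathcal C$, take the distribution on $\{\min\mathcal C,\max\mathcal C\}$ with mean $\Phi'(s)$.

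## 4 Monotonicity Requires Quadratically Many Parameters

### 4.1 Defining monotonicity on $N$ pairs

Call $\theta^*$ a *regular minimum* for $\mathbf D$ if the loss has zero gradient and a positive definite Hessian there. This is the setting of the local results of [1]. If we add the comparison $(y,z,\max\mathcal C)$ with a small weight $\varepsilon$, the implicit function theorem gives a unique nearby minimum $\theta^\varepsilon$.

**Definition 1.** The model is *locally individual-score monotone* at $(\mathbf D,\theta^*)$ if, for all $y\ne z$, we have $s_y(\theta^\varepsilon)\ge s_y(\theta^*)$ for all small enough $\varepsilon>0$. It is *locally individual-probability monotone* if the same holds with $\pi_\theta(y)$ in place of $s_y(\theta)$.

We require nothing of the rejected response, which only strengthens the lower bound. We also test the model only on data that agree with its predictions. A *calibrated extension* of $\mathbf D$ selects some pairs $(y,z)$ and a weight $t>0$. For each selected pair, it adds comparisons whose values have weights $t\mu_{s_{yz}(\theta^*)}$. The point $\theta^*$ remains a regular minimum.

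**Definition 2.** The model is *$N$-monotone in score* (respectively, *in probability*) at $(\mathbf D,\theta^*)$ if the corresponding property of Definition 1 holds for every calibrated extension of $\mathbf D$ by at most $N$ pairs.

### 4.2 The lower bound

Two responses with the same gradient move together to first order, so we count them once. Let $m$ be the number of distinct vectors among the $\nabla s_y(\theta^*)$, $y\in\mathcal A$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under Assumptions 1 and 2, let $\theta^*$ be a regular minimum for $\mathbf D$, and let $N\ge C$. If the model is $N$-monotone at $(\mathbf D,\theta^*)$, in score or in probability, then*

$$m\le N^{C(1+D/N^2)}.$$

*In particular, if $m\ge N^{2C}$, then*

$$D\ \ge\ \frac{N^2\log m}{2C\log N}.$$

The theorem follows from Proposition 1 and Theorem 2 below. For a language model that distinguishes exponentially many responses of length $L$, it gives $D=\Omega(N^2L/\log N)$ once $L$ is a large enough multiple of $\log N$. For DPO, the offending dataset has a simple form.

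**Corollary 1.** *Consider DPO for any positive, twice continuously differentiable policy with $\pi_{\theta_0}=\pi_{\rm ref}$, and $\mathcal R(\theta)=\lambda\|\theta-\theta_0\|^2$. Let $N\ge C$, and suppose that the gradients $\nabla\log\pi_{\theta_0}(y)$ take more than $N^{C(1+D/N^2)}$ values. Then there are at most $N$ pairs, and responses $y,z$, with the following property. Train on one vote in each direction for each pair. For every small enough $\lambda>0$, adding a preference for $y$ over $z$ with small enough weight strictly lowers the probability of $y$ at the global minimum.*

### 4.3 From monotonicity to geometry

To *project along* a subspace $W$ means to project orthogonally onto $W^\perp$.

**Definition 3.** A finite set $V\subset\mathbb R^D$ is *$N$-good* with base point $o\in\mathbb R^D$ if

$$\langle y-o,\ P(y-z)\rangle\ge0\qquad\text{for all }y,z\in V \tag{1}$$

whenever $P$ projects along a subspace spanned by at most $N$ differences of points of $V$.

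**Proposition 1.** *Let $H=\nabla^2\mathrm{Loss}(\theta^*\mid\mathbf D)$. If the model is $N$-monotone in score or in probability, then $\{H^{-1/2}\nabla s_y(\theta^*):y\in\mathcal A\}$ is $N$-good for some base point.*

*Proof sketch.* Calibrated data leave $\theta^*$ in place but stiffen the selected score differences. As their weight grows, the inverse Hessian converges, in suitable coordinates, to a projection. The sensitivity formula of [1] then gives (1). See Appendix A. ∎

**Theorem 2.** *There is an absolute constant $C$ such that, for $N\ge C$, every $N$-good subset of $\mathbb R^D$ has at most $N^{C(1+D/N^2)}$ points.*

*Proof sketch.* Suppose first that $o=0$ and that the points are almost orthonormal. Projecting along the differences of $N$ of them collapses them to one point, of squared norm about $1/N$. By (1), no other point has a larger inner product with it. Correlations well above $1/N$ are therefore rare, and packing bounds force the dimension to be at least of order $N^2\log|V|/\log N$.

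A general good set can have clusters at arbitrarily many scales, and (1) allows large negative correlations. We first collapse a random subset to create an *anchor*. We then find a large family of points that share a weak common direction, and collapse a second subset to represent that direction. The anchor bounds the positive coefficients in regressions among these points, and the common direction then bounds the negative ones. A minimax argument converts these bounds into a nearly triangular system of low rank. Tight clusters are handled by a separate approximate maximum principle. The full proof is in Appendices B and C. ∎

## 5 Quadratically Many Parameters Suffice

### 5.1 Global and fully pairwise monotonicity

The matching construction has a much stronger guarantee than Theorem 1 assumes.

**Theorem 3.** *Let $s_y(\theta)=\langle\theta,\xi_y\rangle$ and $\mathcal R(\theta)=\frac\lambda2\|\theta\|^2$, with $\lambda>0$. Let $\ell$ be convex in $s$ and satisfy Assumptions 1 and 2. Suppose that*

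$$\big|\langle\xi_y,\xi_z\rangle-\mathbf 1_{y=z}\big|\le\frac1{5(2N+3)}\qquad\text{for all }y,z. \tag{2}$$

*Take any dataset on at most $N$ pairs, with arbitrary values and weights, and add $(y,z,\max\mathcal C)$ with any positive weight. The resulting score changes $u_w$ satisfy*

$$u_z\le u_w\le u_y\quad\text{for all }w,\qquad u_z\le0\le u_y.$$

*Hence $\pi(y)$ does not decrease and $\pi(z)$ does not increase. For $m\ge 2$ responses, (2) can be met with $D=O(N^2\log m)$.*

*Proof sketch.* On any $2N+3$ responses, the regularizer acts as a graph Laplacian, and so does the Hessian of the data term. The maximum principle applies along the path of minimizers. See Appendix D. ∎

The construction extends to several prompts by indexing $\xi$ by prompt–response pairs. It can also include any features $\varphi_y$ of norm at most 1. It suffices to meet (2) with half the tolerance and append $\varphi_y/\sqrt{10(2N+3)}$.

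For $m=N^r$ with $r$ a fixed integer, DeVore's construction [19] meets (2) with $D=O(N^2)$. When $r$ is large enough, the minimal number of parameters is therefore $\Theta(N^2)$. In particular, the factor $\log N$ cannot be removed from Theorem 1 as stated.

### 5.2 A consequence in discrete geometry

A set $S\subset\mathbb R^d$ is *Erdős-antipodal of rank $k$* if any $k+1$ of its points span a $k$-simplex, and the orthogonal projection onto their affine hull maps $S$ into this simplex. Naszódi, Szilágyi and Weiner [17] ask for the maximum size $E(d,k)$ of such a set. Their results give $E(d,k)\le k(1+1/k)^d$, whose exponent has order $d/k$. The correct order is $d/k^2$, up to a logarithm.

**Corollary 2.** *There are absolute constants $c,C>0$ such that, for $k\ge C$ and $d\ge Ck^2\log k$,*

$$e^{cd/k^2}\le E(d,k)\le e^{Cd\log k/k^2}.$$

The proof is in Appendix E.

## 6 Conclusion

For large response sets, individual monotonicity on $N$ pairs costs $N^2\log m$ parameters, up to a factor $O(\log N)$. Below this threshold, no smooth architecture or regularizer provides it. Above it, a linear model with random features does. The weakest individual notion of [1] and global fully pairwise monotonicity therefore cost nearly the same.

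**Limitations.** The lower bound concerns exact, worst-case monotonicity at regular minima. It does not measure how large or frequent violations are on natural data. Its $N$ pairs share a prompt, and they must carry a large weight relative to the regularizer. The constants are too large for numerical conclusions about a particular model, and a factor $\log N$ remains open for very large $m$. Theorem 3 makes no claim about predictive accuracy.

---

# Supplemental material

## A Proofs of the reduction to geometry

*Proof of Proposition 1.* Put $v_y=H^{-1/2}\nabla s_y(\theta^*)$. Set $o=0$ for scores, and $o=H^{-1/2}\nabla Z(\theta^*)$ for probabilities.

Take a calibrated extension by pairs $(y_i,z_i)$ with weight $t$, and let $d_i=v_{y_i}-v_{z_i}$. Since $\mathbb E\,\partial_s\ell=0$, the new data contribute no gradient, and the terms involving $\nabla^2s$ cancel. The new Hessian is

$$H_t=H^{1/2}(I+t\Sigma)H^{1/2},\qquad \Sigma=\sum_i\gamma_i\,d_id_i^\top,\quad \gamma_i>0.$$

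Add $(y,z,\max\mathcal C)$ with weight $\varepsilon$. The implicit function theorem gives $\frac{d}{d\varepsilon}\theta^\varepsilon|_{0}=\alpha H_t^{-1}\nabla s_{yz}(\theta^*)$, where $\alpha=-\partial_s\ell(s_{yz}(\theta^*),\max\mathcal C)>0$. The derivative of $s_y$, respectively of $\beta\log\pi(y)$, is thus

$$\alpha\,\big\langle v_y-o,\ (I+t\Sigma)^{-1}(v_y-v_z)\big\rangle. \tag{3}$$

By hypothesis, (3) is nonnegative. As $t\to\infty$, the matrix $(I+t\Sigma)^{-1}$ tends to the projection along the span of the $d_i$. This gives (1). ∎

*Proof of Corollary 1.* Take $s_y=\beta\log(\pi_\theta(y)/\pi_{\rm ref}(y))$. By Theorem 2, the gradients $\nabla s_y(\theta_0)$ violate (1) with $o=0$, for some $y,z$ and some set of at most $N$ pairs.

A split vote is calibrated at score difference zero, where its loss is minimal. So $\theta_0$ is the unique global minimum for the split votes on these pairs. As $H=2\lambda I$, letting $\lambda\to0$ has the same effect on the sign of (3) as letting $t\to\infty$. Hence (3) is negative for all small $\lambda$. The added loss is nonnegative, so global minimizers tend to $\theta_0$ as $\varepsilon\to0$. They therefore equal $\theta^\varepsilon$ for small $\varepsilon$. ∎

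## B Properties of good sets

In Appendices B and C, $N$ exceeds a sufficiently large absolute constant, and $O(\cdot)$ hides absolute constants. We write $|\cdot|$ for the Euclidean norm, and set

$$k=\lfloor N/10\rfloor,\quad \kappa=\frac4k,\quad \delta=\frac1{40},\quad \zeta=\frac{\delta^2}{32},\quad \Lambda=\frac{16}\zeta,\quad n=\Big\lfloor\frac{\zeta\delta^2}{72\kappa}\Big\rfloor .$$

Note that $n\le k$. Fix an absolute constant $K\ge4/\delta^2$ such that $4\Lambda\kappa\le K/N$ and $4/n\le K/N$.

### B.1 Packing bounds

**Lemma 1.** *There is an integer $M$ with $N\le M\le N^{O(1+D/N^2)}$ such that $\mathbb R^D$ contains neither of the following:*

*(a) $M$ unit vectors with pairwise inner products at most $K/N$;*

*(b) vectors $a_i,d_i$, $1\le i\le M$, of norm at most 1, with $\langle a_i,d_i\rangle\ge1/K$ and $|\langle a_i,d_j\rangle|\le K/N$ for $j<i$.*

*Proof.* Let $\eta=K^2/N$, $r=\lceil C'(1+D/N^2)\rceil$ and $M=N^{2r+1}$, where $C'$ is large in terms of $K$. The space of symmetric $r$-tensors has dimension

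$$T\le\big(e(1+D/r)\big)^r\le4^{-r}\eta^{-2r}.$$

(a) Let $G$ be the Gram matrix, and let $\mathbb E$ average over all ordered pairs $(i,j)$. Entrywise powers of $G$ are positive semidefinite, so $\mathbb E\,G_{ij}^{2r+1}\ge0$. The negative terms are thus outweighed by the positive ones, and

$$\mathbb E|G_{ij}|^{2r+1}\le2(1/M+\eta^{2r+1})\le4\eta^{2r+1}.$$

Jensen's inequality gives $\mathbb E\,G_{ij}^{2r}\le4\eta^{2r}$. But the matrix $(G_{ij}^r)$ has trace $M$ and rank at most $T$. So $\mathbb E\,G_{ij}^{2r}\ge1/T\ge4^r\eta^{2r}$, a contradiction.

(b) Keep the first $M_0=\lfloor\eta^{-2r}\rfloor$ indices. Put

$$\hat a_i=K^ra_i^{\otimes r},\qquad \hat d_i=d_i^{\otimes r},\qquad B_i=K^{-2r}I+\sum_{j<i}\hat d_j\hat d_j^\top .$$

Then $\hat a_i^\top B_i\hat a_i\le2$ and $\langle\hat a_i,\hat d_i\rangle\ge1$. By Cauchy–Schwarz, $\hat d_i^\top B_i^{-1}\hat d_i\ge1/2$, so $\det B_{i+1}\ge\frac32\det B_i$. Bounding the last determinant through its trace gives

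$$(3/2)^{M_0/T}\le1+K^{2r}M_0/T.$$

Since $M_0/T\ge4^r/2$, this fails when $C'$ is large. ∎

### B.2 Projections

Exchanging $y$ and $z$ in (1) shows that

$$0\le\langle y-o,P(y-z)\rangle\le|P(y-z)|^2. \tag{4}$$

Goodness passes to subsets. It is invariant under translating or rescaling $V$ and $o$ together. Projecting both along $j$ differences turns a $g$-good set into a $(g-j)$-good set.

To *tie* a set $U$ means to project along the span of its differences, which uses at most $|U|-1$ of them. For nonempty $U$, let $p_U$ be the projection of $o$ on the affine hull $\operatorname{aff}U$. Let $r_U(z)$ be $z$ minus its projection on $\operatorname{aff}U$, and put $\Delta_U(z)=\langle o-p_U,z-p_U\rangle$.

**Lemma 2.** *Let $V$ be $g$-good.*

*(i) If $U\subset V$ and $1\le|U|\le g$, then $p_U\in\operatorname{conv}U$, and $\Delta_U(z)\ge0$ for all $z\in V$.*

*(ii) Projecting along $j\le g-2$ differences reduces the number of distinct points by at most $6j$.*

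*(iii) Let $B,X\subset V$ be disjoint, with $|X|>k$ and $|B|+k+1\le g$. Draw a uniform $k$-subset $A$ of $X$, then a uniform $z\in X\setminus A$. With probability at least $3/4$,*

$$\Delta_{A\cup B}(z)\le\kappa\,|r_{A\cup B}(z)|^2.$$

*Proof.* (i) If $P$ ties $U$ and $u\in U$, then $\Delta_U(z)=\langle u-o,P(u-z)\rangle\ge0$.

Next, let $z\notin U$. Write $p_{U\cup\{z\}}$ as an affine combination of $U\cup\{z\}$, and let $\nu_z$ be the coefficient of $z$. Then

$$\Delta_U(z)=\langle o-p_U,r_U(z)\rangle=\langle p_{U\cup\{z\}}-p_U,r_U(z)\rangle=\nu_z|r_U(z)|^2. \tag{5}$$

Choose an affine basis of $\operatorname{aff}U$ inside $U$. Applying (5) to each of its points, against the remaining ones, shows that all barycentric coordinates of $p_U$ are nonnegative.

(ii) A $0$-good set has no four collinear points. Indeed, let $u_1,\dots,u_4$ be in increasing order in direction $d$. The pairs $(u_2,u_1)$ and $(u_3,u_4)$ give $\langle u_3,d\rangle\le\langle o,d\rangle\le\langle u_2,d\rangle$, which is false.

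Now project along one difference $d\neq0$. Suppose that four distinct lines each contain two points $y_i$ and $y_i+\lambda_id$ of $V$, with $\lambda_i>0$. Their four images are not collinear, so we may assume that the first three are affinely independent. Then $d$, $y_2-(y_1+\lambda_1d)$ and $y_3-(y_2+\lambda_2d)$ are linearly independent. Projecting $V$ along the last two sends $y_1,y_2,y_3,y_3+\lambda_3d$ to four distinct collinear points, a contradiction.

So at most three lines lose points, and each loses at most two. Iterating proves (ii).

(iii) For each possible set $U=A\cup B\cup\{z\}$, fix by (i) a probability vector $\nu$ representing $p_U$. Given $U$, the point $z$ is uniform among $k+1$ of its elements. So $\mathbb E\,\nu_z\le1/(k+1)$. Apply Markov's inequality and (5). ∎

Call a set $X$ *anchored* if $0\notin X$, the set $X\cup\{0\}$ is $4k$-good with base point $o$, and

$$0\le\langle o,z\rangle\le\kappa|z|^2\qquad\text{for all }z\in X.$$

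This property is invariant under rescaling. A *shell* is a set $\{z:2^{j-1}<|z|\le2^j\}$, with $j\in\mathbb Z$.

**Lemma 3.** *An anchored set meets $O(M\log N)$ shells.*

*Proof.* It suffices to show that any sequence $z_1,\dots,z_L$ in the set with $|z_{i+1}|\ge N^2|z_i|$ has $L<2M$. Let $t_j=\langle o,z_j\rangle/|z_j|\in[0,|z_j|]$. Suppose that $i<j$ and that the cosine $c$ between $z_i$ and $z_j$ exceeds $2/N$.

Inequality (1) for $(z_i,z_j)$, with no projection, gives $c\le N^{-2}+t_j/|z_i|$. Inequality (1) for $(0,z_i)$, after projecting along $z_j$, gives $ct_j\le t_i\le|z_i|$. Together they imply $t_j/N<|z_i|<Nt_j$.

For each $j$, at most one $i<j$ satisfies this. The pairs with cosine above $2/N$ therefore form a forest, which has an independent set of size at least $L/2$. Apply Lemma 1(a). ∎

### B.3 From bounded coefficients to near-orthogonality

**Lemma 4.** *Let $(z_i,z_i')_{i\le L}$ be pairs of points of $\mathbb R^D$ whose differences $d_i=z_i-z_i'$ have norm at most 1. Suppose that, for every $i$ and every $J\subset\{1,\dots,i-1\}$ with $|J|\le n$, the set $U=\{z_i'\}\cup\{z_j,z_j':j\in J\}$ satisfies:*

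1. *$|r_U(z_i)|^2\ge\delta^2/4$;*
2. *the projection of $z_i$ on $\operatorname{aff}U$ is an affine combination $\sum_{u\in U}\beta_uu$ with $\sum_u|\beta_u|\le2$;*
3. *$|\langle r_U(w),d_j\rangle|\le2$ for all $j<i$ and $w\in\{z_j,z_j'\}$.*

*Then $L<M$.*

*Proof.* Fix $i\ge2$ and any distribution on $\{1,\dots,i-1\}$. Draw $j_1,\dots,j_n$ independently from it. Let $U$ be the set built from all the draws, and $U_l$ the set built without draw $l$. Since $r_{U_l}$ is an affine map that vanishes on $U_l$,

$$r_{U_l}(z_i)=r_U(z_i)+\sum_{u\in U\setminus U_l}\beta_u\,r_{U_l}(u).$$

The vector $r_U(z_i)$ is orthogonal to $d_{j_l}$. The sets $U\setminus U_l\subset\{z_{j_l},z'_{j_l}\}$ are pairwise disjoint. Conditions 2 and 3 thus give

$$\sum_{l=1}^n|\langle r_{U_l}(z_i),d_{j_l}\rangle|\le4.$$

By symmetry, the last term has mean at most $4/n$. Moreover, $U_n$ is independent of $j_n$.

The distribution was arbitrary. By the minimax theorem, there is a single random set $U$, of the form in the statement, with $\mathbb E|\langle r_U(z_i),d_j\rangle|\le4/n$ for every $j<i$. Put $a_i=\mathbb E\,r_U(z_i)$, and $a_1=d_1$. Since $z_i'\in U$, we have $|a_i|\le1$ and $\langle a_i,d_i\rangle=\mathbb E|r_U(z_i)|^2\ge\delta^2/4$. Apply Lemma 1(b). ∎

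Below, $\beta^+$ and $\beta^-$ denote the total positive and negative masses of a coefficient vector. Both are nonnegative.

### B.4 Tight clusters

**Lemma 5.** *An anchored set $Y$ with norms in $[1/2,1]$ and diameter at most $1/20$ has $O(M^2\log N)$ points.*

*Proof.* **An approximate maximum principle.** Let $P$ project along some differences of a set $U\subset Y$ with $|U|\le3k$. We claim that

$$|\langle w-w',P(y-z)\rangle|\le\tfrac32|P(y-z)|^2\qquad\text{for all }w,w',y,z\in Y. \tag{6}$$

Add $w$ to $U$. By Lemma 2(i), the projection of $o$ on $\operatorname{span}U$ is $\sum_{u\in U}\nu_uu$, with $\nu\ge0$ and $t=\sum_u\nu_u\le1$. Since $\langle u,w\rangle\ge1/5$ and $\langle o,w\rangle\le\kappa$, we have $t\le5\kappa$.

Let $p$ be the projection of $0$ on $\operatorname{aff}U$. Then $p_U=(1-t)p+\sum_u\nu_uu$. As $p_U\in\operatorname{conv}U$,

$$|p-w|\le\frac{1+t}{20(1-t)}\le\frac1{10}.$$

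The vector $w-p$ is the component of $w$ in the span of the differences of $U$. Hence $|w-Pw|\le1/10$ and $|Pw|\ge2/5$. Since $Pw\in\operatorname{span}U$, we also have $|\langle o,Pw\rangle|\le t|Pw|$. Therefore

$$\rho:=\frac{\langle y-o,Pw\rangle}{|Pw|^2}\ge1-\frac{1/20+5\kappa}{2/5}\ge\frac23.$$

Put $e=P(y-z)$ and $\omega=\langle y-o,e\rangle\in[0,|e|^2]$. Project additionally along the difference $w-0$. Then (4) gives

$$0\le\omega-\rho\langle w,e\rangle\le|e|^2.$$

The interval $[\omega-|e|^2,\omega]$ contains $0$, so $\langle w,e\rangle\in\frac32[\omega-|e|^2,\omega]$. This interval does not depend on $w$, which proves (6).

**Coefficients.** Let $U\subset Y$ with $1\le|U|\le3k$, and let $z\in Y$. Let $(\beta_u)$ be the coordinates of the projection of $z$ on $\operatorname{aff}U$, in an affine basis chosen inside $U$.

If some are negative, tie the basis points with negative coordinates, and separately tie the other basis points. Take $y'$ in the first group and $y$ in the second. Then $e=P(y-y')\ne0$ and $\langle z-y',e\rangle=\beta^+|e|^2$. By (6),

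$$\beta^+\le3/2,\qquad\beta^-=\beta^+-1\le1/2. \tag{7}$$

These bounds are trivial if no coordinate is negative.

**Residuals.** Order $Y$ by nondecreasing distance from a fixed $w_0\in Y$. For $z\ne w_0$, let $z'$ be its nearest predecessor, and let $d_z=z-z'$.

Let $U$ be a nonempty set of at most $3k$ predecessors of $z$. Let $\sum_u\tau_uu$ be the point of $\operatorname{conv}U$ nearest to $z$, and put $b=z-\sum_u\tau_uu$. If $P$ ties the support of $\tau$, then $b=P(z-u)$ for any $u$ in that support. So (6) applies to $b$.

For $u\in U$, the inequality $|u-w_0|\le|z-w_0|$ gives $|z-u|^2\le2\langle z-w_0,z-u\rangle$. Averaging with weights $\tau$ gives

$$|d_z|^2\le2\langle z-w_0,b\rangle\le3|b|^2.$$

The nearest-point property and (6) give $|b|^2\le\langle z-u,b\rangle\le\frac32|b|^2$ for all $u\in U$. By (7),

$$\langle r_U(z),b\rangle=\sum_u\beta_u\langle z-u,b\rangle\ge\big(\beta^+-\tfrac32\beta^-\big)|b|^2\ge\tfrac34|b|^2.$$

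Hence

$$|r_U(z)|^2\ge\tfrac3{16}|d_z|^2. \tag{8}$$

**Counting.** If $|d_y|\ge N|d_z|$, then (6) with $P=I$ bounds their cosine by $3/(2N)$. By Lemma 1(a), the vectors $d_z$ meet $O(M\log N)$ shells.

Consider, in order, the pairs $(z,z')$ whose differences lie in one shell. Rescale so that $1/2<|d_z|\le1$. Inequalities (8), (7) and (6) give the three conditions of Lemma 4, respectively. So there are fewer than $M$ such pairs. ∎

## C Proof of the bound on good sets

*Proof of Theorem 2.* By Lemma 1, it suffices to prove $|V|\le M^{O(1)}$. Call a set $X$ *large* if $|V|\le M^{O(1)}(|X|+1)$. We pass through a bounded number of large sets, and show that the last has fewer than $M$ points. If any of them has at most $k$ points, we are already done.

**Step 1: an anchor.** Apply Lemma 2(iii) with $B=\emptyset$. There is a $k$-set $O\subset V$ such that at least half of the other points satisfy $\Delta_O(z)\le\kappa|r_O(z)|^2$.

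Translate so that $p_O=0$, and tie $O$. This fixes $o$, sends $O$ to $0$, and sends $z$ to $r_O(z)$. Moreover, $\Delta_O(z)=\langle o,r_O(z)\rangle$. The nonzero images of the selected points thus form an anchored set, which is large by Lemma 2(ii).

By Lemma 3, we may keep one shell and rescale. We obtain a large set $X$ such that $X\cup\{0\}$ is $9k$-good and

$$1/2\le|z|\le1,\qquad0\le\langle o,z\rangle\le\kappa\qquad(z\in X).$$

**Step 2: a common direction.** Take a maximal subset of $X$ with pairwise inner products below $\Lambda\kappa$. Its cosines are below $4\Lambda\kappa$, so it has fewer than $M$ points by Lemma 1(a). By maximality, there is $z_0\in X$ for which

$$X'=\{z\in X:\langle z,z_0\rangle\ge\Lambda\kappa\}$$

has at least $|X|/M$ points.

Apply Lemma 2(iii) to $X'$, once with $B=\emptyset$ and once with $B=\{0\}$. By a union bound, there is a $k$-set $A\subset X'$ such that at least half of the points $z\in X'\setminus A$ satisfy both

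$$0\le\Delta_A(z)\le4\kappa,\qquad0\le\Delta_{A\cup\{0\}}(z)\le\kappa|r_{A\cup\{0\}}(z)|^2. \tag{9}$$

Here we used $|r_A(z)|\le2$.

Let $q$ be the projection of $0$ on $\operatorname{aff}A$. By Lemma 2(i), $p_{A\cup\{0\}}=tp'$ with $t\in[0,1]$ and $p'\in\operatorname{conv}A$. Projecting this point on $\operatorname{aff}A$ gives $p_A=(1-t)q+tp'$. Since $\Delta_A(z_0)\ge0$ and $p_A\in\operatorname{conv}A$,

$$|p_A|^2\ge\langle p_A,z_0\rangle+\langle o,p_A\rangle-\langle o,z_0\rangle\ge(\Lambda-1)\kappa.$$

The inequality $|p'-o|\ge|p_A-o|$ then gives $|p'|^2\ge(\Lambda-3)\kappa$. Also, $t|p'|^2=\langle o,p'\rangle\le\kappa$. It follows that $t\le\zeta$ and $|tp'|\le\sqrt\kappa$, so $|q|\ge(\sqrt{\Lambda-1}-1)\sqrt\kappa$. Using also $\langle p',q\rangle=|q|^2$, we obtain

$$|q|^2\ge8\kappa/\zeta,\qquad\langle o,q\rangle=t|q|^2,\qquad0\le t\le\zeta. \tag{10}$$

Tie $A$, which sends it to $q$. Write the image of $z$ as $\phi_zq+h_z$, with $h_z\perp\operatorname{span}A$. Then $h_z=r_{A\cup\{0\}}(z)$, and

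$$\Delta_{A\cup\{0\}}(z)=\langle o,h_z\rangle,\qquad\Delta_A(z)=(1-t)(1-\phi_z)|q|^2+\langle o,h_z\rangle.$$

For the points satisfying (9), we deduce from (10) that

$$|\phi_z-1|\le\zeta,\qquad0\le\langle o,h_z\rangle\le\kappa|h_z|^2. \tag{11}$$

**Step 3: separation.** The $h_z$ are the images of these points when $A\cup\{0\}$ is tied. By (11) and Lemma 2(ii), the nonzero ones form a large anchored set.

By Lemma 3, keep a large subset in one shell. Rescale the whole configuration so that this shell is $\{1/2<|h|\le1\}$. The scaling factor is at least 1, so (10) and (11) still hold. By Lemma 5, a ball of radius $\delta$ contains at most $M^{O(1)}$ of these vectors. A maximal $\delta$-separated subset is therefore large.

List this subset as $h_1,\dots,h_L$, by nondecreasing norm. For each $i$, choose a corresponding point $y_i=\phi_iq+h_i$. The set $\{0,q,y_1,\dots,y_L\}$ is $8k$-good. We still write $o$ for its base point, since tying $A$ did not change the inner products of $o$ with these vectors. It remains to prove that $L<M$.

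**Step 4: regression coefficients.** For $J\subset\{1,\dots,L\}$ with $|J|\le n$, let $U=\{q\}\cup\{y_j:j\in J\}$. We prove two statements by induction on $|J|$.

**(A)** The set $U$ is linearly independent. The absolute values of the entries of its inverse Gram matrix sum to at most $|q|^{-2}+36|J|/\delta^2$.

**(B)** Let $i$ exceed every element of $J$. Write $y_i=\sum_{u\in U}\beta_uu+a$, with $a\perp\operatorname{span}U$. Then

$$\beta^+\le1+3\zeta,\qquad\beta^-\le5\zeta,\qquad|a|^2\ge\delta^2/4.$$

Statement (A) is clear for $J=\emptyset$. When $y_i$ is appended to $U$, the inverse Gram matrix, padded with zeros, increases by $(-\beta,1)(-\beta,1)^\top/|a|^2$. Under (B), the entries of this increment have absolute sum at most $36/\delta^2$. So (A) and (B) for $J$ imply (A) for $J\cup\{i\}$.

It remains to show that (A) implies (B). By (10) and the choice of $n$, the bound in (A) is at most $\zeta/\kappa$. Write each $u\in U$ as $\phi_uq+h_u$, with $\phi_q=1$ and $h_q=0$. Taking the component along $q$ gives $\phi_i=\sum_u\beta_u\phi_u$. By (11),

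$$1-\zeta\le(1+\zeta)\beta^+-(1-\zeta)\beta^-. \tag{12}$$

In particular, $S=\{u\in U:\beta_u>0\}$ is nonempty.

Let $f=\sum_{u\in U}\lambda_uu$ be the vector with $\langle f,u\rangle=\mathbf 1_{u\in S}$ for all $u\in U$. By (A), $\sum_u|\lambda_u|\le\zeta/\kappa$. For $u\in U\cup\{y_i\}$, (10) and (11) give $\langle o,u\rangle=t\langle q,u\rangle+\langle o,h_u\rangle$, where the last term lies in $[0,\kappa]$. Hence

$$|f|^2\le\zeta/\kappa,\qquad\langle o,f\rangle\le2\zeta,\qquad\langle o,a\rangle\le\kappa(1+\beta^-).$$

Tie $S$, and separately tie $(U\setminus S)\cup\{0\}$. This uses at most $n$ differences and projects along $\operatorname{span}U\cap f^\perp$. It sends $S$ to $e=f/|f|^2$, and $y_i$ to $\beta^+e+a$. Inequality (1) for these two points reads $\langle e-o,(1-\beta^+)e-a\rangle\ge0$, that is,

$$(\beta^+-1)\big(1-\langle o,f\rangle\big)\le|f|^2\langle o,a\rangle.$$

Thus $\beta^+\le1+2\zeta(1+\beta^-)$. Together with (12), this gives $\beta^-\le5\zeta$ and $\beta^+\le1+3\zeta$.

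The ordering and the separation imply $-1\le\langle h_u,h_i\rangle\le|h_i|^2-\delta^2/2$ for all $u\in U$. Therefore

$$|a|^2=\langle a,h_i\rangle=|h_i|^2-\sum_u\beta_u\langle h_u,h_i\rangle\ge\delta^2/2-8\zeta=\delta^2/4.$$

This proves (B).

**Step 5: conclusion.** Apply Lemma 4 to the pairs $(h_i,0)$. The residual of $h_i$ on $\operatorname{span}\{h_j:j\in J\}$ is the vector $a$ of (B), which gives condition 1.

The projection has coefficients $\beta_{y_j}$ on the $h_j$, and $1-\sum_j\beta_{y_j}$ on $0$. Their absolute sum is at most $\max(1+2\beta^-,2\beta^+-1)\le2$, which gives condition 2. Condition 3 holds because all norms are at most 1. Hence $L<M$. ∎

## D Proof of global monotonicity for nearly orthogonal features

*Proof of Theorem 3.* Fix $w$. Let $U$ consist of $y,z,w$ and the responses in the dataset, so that $j=|U|\le2N+3$. Let $G$ be the Gram matrix of $(\xi_u)_{u\in U}$.

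The entries of $G-I$ are at most $1/(5j)$ in absolute value. By the Neumann series, those of $G^{-1}-I$ are at most $1/(4j)$. So $\nu=G^{-1}\mathbf 1$ has entries in $[3/4,5/4]$, and $\nu_u\nu_v/(\mathbf 1^\top\nu)\ge9/(20j)>1/(4j)$. The matrix

$$Q=G^{-1}-\frac{\nu\nu^\top}{\mathbf 1^\top\nu} \tag{13}$$

therefore has zero row sums and strictly negative off-diagonal entries.

By strong convexity, the minimizer is unique and is continuously differentiable in the added weight $\varepsilon\ge0$. Let $s\in\mathbb R^U$ be its score vector, and let $g(s,\varepsilon)$ be the gradient of the data term with respect to $s$. Stationarity gives $\lambda G^{-1}s+g(s,\varepsilon)=0$. Differentiating in $\varepsilon$,

$$(\lambda G^{-1}+L)\,\dot s=\alpha(e_y-e_z),\qquad\alpha>0,$$

where $L$ is a graph Laplacian, since $\ell$ is convex.

Summing the coordinates gives $\nu^\top\dot s=0$. Hence $(\lambda Q+L)\dot s=\alpha(e_y-e_z)$, and $\dot s$ is not constant. At a coordinate where $\dot s$ is maximal, the left side is strictly positive, so that coordinate is $y$. Likewise, the minimum is at $z$. Since $\nu>0$ and $\nu^\top\dot s=0$, we also have $\dot s_z\le0\le\dot s_y$. Integrating in $\varepsilon$ proves the inequalities on scores.

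The claims on probabilities follow from

$$\frac1{\pi(y)}=\sum_w\frac{\pi_{\rm ref}(w)}{\pi_{\rm ref}(y)}\,e^{(s_w-s_y)/\beta}$$

and the same identity for $z$.

To meet (2), draw the $\xi_y$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, a given pair violates (2) with probability at most $2\exp(-D/(50(2N+3)^2))$. A union bound succeeds for $D\ge100(2N+3)^2\log(2m)$. ∎

For $m=N^r$, the construction of [19] is as follows. Take a prime $p$ between $5r(2N+3)$ and twice that value. Use the normalized indicator vectors, in $\mathbb R^{\mathbb F_p\times\mathbb F_p}$, of the graphs of polynomials of degree less than $r$. There are $p^r\ge m$ of them, their pairwise inner products lie in $[0,r/p]$, and $D=p^2=O(r^2N^2)$.

## E Proof of the bounds on Erdős-antipodal sets

*Proof of Corollary 2.* For an affinely independent set $U$, let $f_u$ be the gradient, within $\operatorname{aff}U$, of the barycentric coordinate of $u$. Put $Q_{uv}=\langle f_u,f_v\rangle$. Then $Q$ has zero row sums and rank $|U|-1$, and $f_u=\sum_vQ_{uv}v$. The projection of $u$ on the affine hull of the other points has coordinates $-Q_{uv}/Q_{uu}$. So all these projections lie in the opposite facets exactly when $Q$ is a graph Laplacian. For linearly independent points, $Q$ is the matrix (13).

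**Lower bound.** Random signs give at least $e^{cd/k^2}\ge k+2$ unit vectors with pairwise inner products at most $1/(5(k+2))$ in absolute value. By Appendix D, $Q$ is a Laplacian for any $k+2$ of them. They are therefore Erdős-antipodal of rank $k$.

**Upper bound.** Let $S$ be a finite Erdős-antipodal set of rank $k$, with at least $k+2$ points. Any $k+2$ of them are affinely independent, since otherwise each would lie in the convex hull of the others. Their matrix $Q$ is thus the Laplacian of a connected graph.

Fix $o\in S$ and let $N=\lfloor(k-1)/2\rfloor$. Any instance of (1) involves at most $2N+3$ points, which lie in some $(k+2)$-set $U\subset S$. Consider the graph on $U$ formed by the pairs along which $P$ projects. If $y$ and $z$ are in the same component, (1) is trivial.

Otherwise, write $P(y-z)=\sum_u\gamma_uu$ with $\sum_u\gamma_u=0$. The coefficients sum to $1$ on the component of $y$, to $-1$ on that of $z$, and to $0$ on every other component. The function $\phi(u)=\langle u,P(y-z)\rangle$ is constant on components and satisfies $Q\phi=\gamma$. After contracting the components, $\phi$ is the potential of a unit current from $y$ to $z$. The maximum principle gives $\phi(y)\ge\phi(o)$, which is (1).

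So $S$ is $N$-good, and Theorem 2 gives the bound. ∎
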